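# Lower Bounds and Optimal Algorithms for General Variational Inclusions without Inversion of the Inner Map

Claude

*Autonomous unpublished manuscript*

We determine how many evaluations of $A$, $B$ and $S$ are needed to solve $0\in(A-B)(u)+T(S(u))$ in an infinite-dimensional Hilbert space when $S^{-1}$ is unavailable. Here $T$ is maximal monotone, $S$ is strongly monotone and Lipschitz with condition number $\kappa_S>1$, and $A-B$ has these properties with respect to $S$, with condition number $\kappa_A>1$. For $\kappa_A\kappa_S\ge2$, reducing the error in $S(u)$ by a factor $\varepsilon\le1/2$ takes $\Theta(\kappa_A\kappa_S\log(1/\varepsilon))$ evaluations, with or without randomization. On a subclass defined by two contraction conditions, we find the exact minimax error for the value of $S$ at the solution, and a new algorithm attaining it.

## 1. INTRODUCTION

In [1], Adly studied variational inclusions whose operators are Lipschitz and strongly monotone *with respect to* an inner map $S$. His perturbed algorithms converge at a rate that does not depend on $S$. However, they are written in terms of $A\circ S^{-1}$ and $B\circ S^{-1}$, so every step requires the solution of an equation $S(u)=x$.

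We ask how fast any method can converge once this work is counted. The problem under study is

$$\mathrm{VI}(T,A,B,S)\qquad\text{find }\bar u\in H\text{ such that }0\in(A-B)(\bar u)+T(S(\bar u)),$$

where $H$ is an infinite-dimensional real Hilbert space, $T:H\rightrightarrows H$ is maximal monotone, and the maps $A,B,S:H\to H$ satisfy:

(H1) $A$ is $k$-Lipschitz and $\alpha$-strongly monotone with respect to $S$;

(H2) $B$ is $\gamma$-Lipschitz with respect to $S$;

(H3) $S$ is $L$-Lipschitz and $\rho$-strongly monotone.

The constants $0\le\gamma<\alpha\le k$ and $0<\rho\le L$ are fixed, and $\mathcal M$ denotes this class of problems. We set

$$\kappa_A:=\frac{k+\gamma}{\alpha-\gamma},\qquad\kappa_S:=\frac L\rho,$$

assume that both numbers exceed $1$, and put

$$p:=\frac{\kappa_S-1}{\kappa_S+1},\qquad q:=\frac{\kappa_A-1}{\kappa_A+1},\qquad r:=\frac{p+q}{1+pq}=\frac{\kappa_A\kappa_S-1}{\kappa_A\kappa_S+1}.\tag{1.1}$$

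With $\sigma:=(L+\rho)/2$ and $\lambda:=2/(k+\alpha)$, the subclass $\mathcal C\subset\mathcal M$ is defined by:

(C1) $I-S/\sigma$ is $p$-Lipschitz;

(C2) $S-\lambda(A-B)$ is $q$-Lipschitz with respect to $S$.

Three examples illustrate these conditions.

(i) Let $T$ be the normal cone operator of a nonempty closed convex set $K$, and let $S=I-m$ with $m$ a $p$-contraction. We obtain the quasivariational inequality with moving set $K+m(u)$, and an implicit complementarity problem if $K$ is a cone. Conditions (H3) and (C1) hold with $\rho=1-p$ and $L=1+p$.

(ii) If moreover $K=H$ and $A=S$, we obtain the coincidence problem $S(u)=B(u)$ of Goebel [8]. Under (H2) it belongs to $\mathcal C$, with $k=\alpha=1$ and $q=\gamma$.

(iii) By the Baillon–Haddad theorem, a problem of $\mathcal M$ belongs to $\mathcal C$ whenever $S$ and $A\circ S^{-1}$ are gradients.

Our main result is that, on $\mathcal C$, the smallest worst-case relative error with which $S(\bar u)$ can be found from $N\ge1$ evaluations is exactly

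$$q\left(\frac{p+q}{1+pq}\right)^{N-1}.\tag{1.2}$$

With free access to $S^{-1}$, the first scheme of [1] gives $q^N$. Thus the absence of $S^{-1}$ changes the rate according to the law $\operatorname{artanh}r=\operatorname{artanh}p+\operatorname{artanh}q$. On the whole class $\mathcal M$ we determine the complexity up to an absolute constant when $\kappa_A\kappa_S\ge2$.

Earlier methods are of two kinds. Those of Noor [15] and of Hassouni and Moudafi [9] are explicit, but need a smallness condition linking the constants of $S$ to those of the other operators. Those of [1, 2, 10] solve, exactly or approximately, an equation involving $S$ at each step.

For $S=I$ much more is known. The optimal order is $\kappa_A\log(1/\varepsilon)$; see [14] for the upper bound and [4, 13] for lower bounds of this type. The complexity of contractions is treated in [17], Park and Ryu [16] found their exact minimax residual, and [18] gives an optimal method for composite minimization. Applied to our problem with $S=I$ or $A=S$, the known lower bounds give the order $\max(\kappa_A,\kappa_S)\log(1/\varepsilon)$. To our knowledge, neither the product $\kappa_A\kappa_S$ nor formula (1.2) has been obtained before.

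Section 2 describes the model of computation. Section 3 contains the lower bound. Section 4 gives the matching algorithms, the first of which also allows perturbations of $T$. In Section 5 we turn to the hypotheses used for sensitivity analysis in [1]. They involve a single condition number, and we show that the deterministic complexity grows as its square.

## 2. PRELIMINARIES AND NOTATIONS

Following [1], a map $F$ is *$k$-Lipschitz with respect to $S$* if

$$|F(u)-F(v)|\le k|S(u)-S(v)|\qquad\forall u,v\in H,$$

and *$\alpha$-strongly monotone with respect to $S$* if

$$\langle F(u)-F(v),S(u)-S(v)\rangle\ge\alpha|S(u)-S(v)|^2\qquad\forall u,v\in H.$$

The resolvent $J^T_\lambda:=(I+\lambda T)^{-1}$ and the map $2J_\lambda^T-I$ are nonexpansive. If maximal monotone operators $T^n$ graph-converge to $T$, then $J_\lambda^{T^n}\to J_\lambda^T$ pointwise [3, Proposition 3.60].

Under (H1)–(H3), $S$ is a bijection, and $(A-B)\circ S^{-1}$ is $(k+\gamma)$-Lipschitz and $(\alpha-\gamma)$-strongly monotone. Hence there is a unique solution $\bar u$. The point $\bar x:=S(\bar u)$ satisfies

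$$\bar x=J_t^T\big(\bar x-t(A-B)(\bar u)\big)\qquad\forall t>0.\tag{2.1}$$

*Remark 2.1.* The condition $\gamma<\alpha$ is not stated in [1, Corollary 3.3], but it is needed. For $S=A=I$, $T=0$ and $B(u)=u+b$ with $b\ne0$, there is no solution.

An *evaluation* at $u$ returns the triple $(A(u),B(u),S(u))$. An *algorithm* is given the constants, a starting point $u_0$ and complete knowledge of $T$. Its evaluation points and its output are arbitrary functions of the previous answers. A *randomized* algorithm may also depend measurably on an independent random variable.

The output is an estimate $\hat x$ of $\bar x$ or an estimate $\hat u$ of $\bar u$. The corresponding errors $|\hat x-\bar x|$ and $|S(\hat u)-\bar x|$ are compared with

$$R:=|S(u_0)-\bar x|.$$

Note that $\rho|\hat u-\bar u|\le|S(\hat u)-\bar x|\le L|\hat u-\bar u|$.

Let $(\mathbf 1_j)_{j\ge0}$ be the canonical basis of $\ell^2$, and let $V\mathbf 1_j:=\mathbf 1_{j+1}$ be the shift. For $0<t<1$ put $g_t:=(1,t,t^2,\dots)$. Given $p\in\,]0,1[$, define

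$$X_n:=\operatorname{span}\{V^jg_p\mid 0\le j<n\},\qquad X_0:=\{0\}.$$

**Lemma 2.1.** *The following statements hold:*

(i) *$VX_n\subset X_{n+1}$, $V^*X_n\subset X_n$, and $(I-pV)X_n=\operatorname{span}\{\mathbf 1_j\mid j<n\}$;*

(ii) *$\ell^2$ has an orthonormal basis $(\chi_j)$ such that $X_n=\operatorname{span}\{\chi_j\mid j<n\}$ for all $n$;*

(iii) *for $p<t<1$ and $n\ge1$,*

$$\operatorname{dist}(g_t,X_n)=\frac{t-p}{1-pt}\,t^{n-1}|g_t|.$$

*Proof.* Statement (i) follows from $V^*V=I$, $V^*g_p=pg_p$ and $(I-pV)g_p=\mathbf 1_0$. The last identity also shows that $\mathbf 1_0,\dots,\mathbf 1_{n-2},V^{n-1}g_p$ is an orthogonal basis of $X_n$. So $\bigcup X_n$ is dense, and the Gram–Schmidt process gives (ii).

The same orthogonal basis gives $\operatorname{dist}(g_t,X_n)=t^{n-1}\operatorname{dist}(g_t,\mathbb Rg_p)$. Finally,

$$1-\frac{\langle g_t,g_p\rangle^2}{|g_t|^2|g_p|^2}=1-\frac{(1-t^2)(1-p^2)}{(1-pt)^2}=\Big(\frac{t-p}{1-pt}\Big)^2.\qquad\square$$

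## 3. A LOWER BOUND FOR THE GENERAL CLASS OF VARIATIONAL INCLUSIONS

We first show that $\mathcal C$ contains the fixed point problem of every $r$-contraction, although $r$ exceeds both $p$ and $q$.

**Lemma 3.1.** *Let $W:H\to H$ be nonexpansive. Put $D:=\sigma(W-pI)$ and*

$$S:=\sigma(I-pW),\qquad A:=\frac{k+\alpha}2S-\frac{k-\alpha}2D,\qquad B:=\gamma D,\qquad T:=0.$$

*This problem belongs to $\mathcal C$, and its solution is the fixed point of $rW$. An evaluation at $u$ is determined by $u$ and $W(u)$.*

*Proof.* Condition (C1) is clear. It implies (H3), since $\sigma(1-p)=\rho$ and $\sigma(1+p)=L$. For $h:=u-v$ and $w:=W(u)-W(v)$ we have

$$|h-pw|^2-|w-ph|^2=(1-p^2)(|h|^2-|w|^2)\ge0.\tag{3.1}$$

Thus $D$ is $1$-Lipschitz with respect to $S$, which gives (H1) and (H2). Since $q=(k-\alpha+2\gamma)/(k+\alpha)$,

$$\lambda(A-B)=S-qD=\sigma(1+pq)(I-rW).$$

This proves (C2) and identifies the solution. $\square$

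We shall build $W$ from the shift. Chains that reveal one direction per evaluation are classical [13], and hiding them by random directions and thresholds is a standard device; see [7]. The right-hand side $g_p$ is chosen to make the constant exact.

**Theorem 3.2.** *Let $N\ge1$ and $0<\eta<1$. There is a random problem in $\mathcal C$, with $T=0$ and $R>0$, on which every randomized algorithm making at most $N$ evaluations satisfies*

$$|\hat x-\bar x|\ge(1-\eta)\,q\,r^{N-1}R$$

*with probability at least $1-\eta$.*

*Proof.* After a translation, $u_0=0$. Multiplying $A$, $B$ and $S$ by a common constant, we may take $\sigma=1$. Conditioning on the random variable of the algorithm, we may suppose that it is deterministic. We may also suppose that it makes exactly $N$ evaluations.

*Step 1: a contraction of $\ell^2$.* For $\delta\ge0$, let $\Theta_\delta:\ell^2\to\ell^2$ apply the function $t\mapsto\operatorname{sign}(t)\max(|t|-\delta,0)$ to each coordinate in the basis $(\chi_j)$. This map is nonexpansive and fixes $0$. Let $s_\delta$ be the unique solution of

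$$s_\delta=r(g_p+V\Theta_\delta s_\delta).$$

Then $|s_\delta|\le R_0:=r|g_p|/(1-r)$. Moreover $(1-r)|s_\delta-s_0|\le r|\Theta_\delta s_0-s_0|$, so $s_\delta\to s_0$ as $\delta\to0$.

Put $a_\delta:=(1-p/r)s_\delta+pg_p$. Since $s_0=r(I-rV)^{-1}g_p$, we have

$$a_0=(I-pV)s_0=r(I-rV)^{-1}\mathbf 1_0=rg_r.$$

As $(r-p)/(1-pr)=q$, Lemma 2.1(iii) allows us to fix $\delta>0$ such that $a_\delta\neq0$ and

$$\operatorname{dist}(a_\delta,X_N)-\delta\ge(1-\eta)\,q\,r^{N-1}|a_\delta|.\tag{3.2}$$

*Step 2: the random problem.* Choose an integer $d\ge(N+1)R_0^2/(\eta\delta^2)$ and mutually orthogonal subspaces $H_0,H_1,\dots$ of $H$, each of dimension $d$. Draw $\xi_j$ uniformly from a fixed orthonormal basis of $H_j$, independently for all $j$. Let $U:\ell^2\to H$ be the isometry with $U\chi_j=\xi_j$, and let $P$ be the projection onto the closed ball of $H$ with center $0$ and radius $R_0$.

Apply Lemma 3.1 to the nonexpansive map

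$$W(u):=U(g_p+V\Theta_\delta U^*Pu).$$

The solution is $\bar u=Us_\delta$. Therefore

$$\bar x=(1-p/r)Us_\delta,\qquad S(0)=-pUg_p,\qquad R=|a_\delta|.$$

*Step 3: the information obtained.* Let $\Pi_n$ be the orthogonal projection onto $X_n$, and put

$$W_n(u):=U(g_p+V\Pi_n\Theta_\delta U^*Pu).$$

By Lemma 2.1, the map $W_n$ depends only on $\xi_0,\dots,\xi_n$. Run the algorithm with evaluation number $n$, for $0\le n<N$, answered by $W_n$ instead of $W$. Call the evaluation points $v_0,\dots,v_{N-1}$ and the output $v_N$. Each $v_n$ depends only on $\xi_0,\dots,\xi_{n-1}$, so

$$\mathbb E\sum_{j\ge n}\langle Pv_n,\xi_j\rangle^2\le R_0^2/d.$$

By Markov's inequality, with probability at least $1-\eta$ we have

$$|(I-\Pi_n)U^*Pv_n|\le\delta\qquad(0\le n\le N).$$

On this event $\Theta_\delta U^*Pv_n\in X_n$, whence $W(v_n)=W_n(v_n)$. By induction, the run just described is the true run, and $\hat x=v_N$. Since $P\bar x=\bar x$ and $U^*\bar x=a_\delta-pg_p$ with $g_p\in X_N$, we obtain

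$$|\hat x-\bar x|\ge|(I-\Pi_N)U^*(Pv_N-\bar x)|\ge\operatorname{dist}(a_\delta,X_N)-\delta.$$

We conclude by (3.2). $\square$

**Corollary 3.3.** *Let $N\ge0$ and $0<\eta<1$. There is a random problem in $\mathcal C$, with $R>0$, on which every randomized algorithm making at most $N$ evaluations satisfies $|S(\hat u)-\bar x|\ge(1-\eta)r^NR$ with probability at least $1-\eta$.*

*Proof.* Take the problem of Theorem 3.2 for $N+1$ evaluations. One more evaluation gives $\hat x:=S(\hat u)-\lambda(A-B)(\hat u)$. Since $T=0$, condition (C2) yields $|\hat x-\bar x|\le q|S(\hat u)-\bar x|$. $\square$

## 4. AN OPTIMAL ITERATIVE ALGORITHM

Our algorithm keeps a target $z_n$ for the value of $S$. It takes one step towards solving $S(u)=z_n$ and then moves the target. The analysis combines two balls containing $\bar x$, an idea familiar from geometric descent [6].

In the next two lemmas, $p,q\in\,]0,1[$ are arbitrary and $r=(p+q)/(1+pq)$. We use the identity

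$$1-r^2=\frac{(1-p^2)(1-q^2)}{(1+pq)^2}.\tag{4.1}$$

**Lemma 4.1.** *Let $x,y,z,b\in H$ satisfy $|b-x|\le q|y-x|$. Put*

$$z^+:=r^2z+\frac{1-p^2}{(1+pq)^2}(b-q^2y),\qquad w:=qr\,z+\frac{b-q^2y}{1+pq},$$

*and $Q:=|z-x|^2+(q/p)|z-y|^2$. Then:*

(i) $|z^+-x|^2+pq|z^+-y|^2\le r^2Q$;

(ii) $|w-x|^2\le qr\,Q$;

(iii) *if $z=y$, then $w=(b+pq\,y)/(1+pq)$ and $|w-x|^2+pq|w-y|^2\le qr|y-x|^2$.*

*Proof.* For $\mu>0$ put $M:=1+\mu(1-q^2)$ and $\zeta:=(z+\mu(b-q^2y))/M$. The expression

$$|z-x|^2+\mu|b-x|^2-\mu q^2|y-x|^2-M|\zeta-x|^2$$

does not depend on $x$, because its quadratic and linear terms cancel. Comparing with its value at $x=y$ and using the hypothesis, we get

$$|z-x|^2\ge M|\zeta-x|^2+|z-y|^2+\mu|b-y|^2-M|\zeta-y|^2.\tag{4.2}$$

Since $M(\zeta-y)=(z-y)+\mu(b-y)$, the Cauchy–Schwarz inequality gives

$$M^2|\zeta-y|^2\le\nu\Big(\frac{p+q}p|z-y|^2+\mu|b-y|^2\Big),\qquad\nu:=\frac p{p+q}+\mu.$$

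Adding $(q/p)|z-y|^2$ to both sides of (4.2), we obtain

$$Q/M\ge|\zeta-x|^2+(M/\nu-1)|\zeta-y|^2.$$

For $\mu=(1-p^2)/(p+q)^2$ we have $M=r^{-2}$, $M/\nu=1+pq$ and $\zeta=z^+$. This is (i).

For $\mu=1/(q(p+q))$ we have $M=\nu=1/(qr)$ and $\zeta=w$. This is (ii).

Keep the latter value of $\mu$, for which $M/\mu=1+pq$, and let $z=y$. Then $b-y=(1+pq)(w-y)$, so $\mu|b-y|^2=M(1+pq)|w-y|^2$. Now (4.2) gives (iii). $\square$

Given sequences $(y_n)$ and $(b_n)$, define

$$z_0:=\frac{b_0+pq\,y_0}{1+pq},\qquad z_n:=r^2z_{n-1}+\frac{1-p^2}{(1+pq)^2}(b_n-q^2y_n)\quad(n\ge1),\tag{4.3}$$

$$w_0:=b_0,\qquad w_n:=qr\,z_{n-1}+\frac{b_n-q^2y_n}{1+pq}\quad(n\ge1).\tag{4.4}$$

**Lemma 4.2.** *Suppose that $x\in H$, $\varepsilon_n\ge0$ and, for all $n\ge0$,*

$$|b_n-x|\le q|y_n-x|+\varepsilon_n,\qquad|y_{n+1}-z_n|\le p|y_n-z_n|.$$

*Then, for $N\ge1$,*

$$|y_N-x|\le\sqrt{1+pq}\;r^N|y_0-x|+\sqrt{1+p/q}\,\sum_{n<N}r^{N-1-n}\varepsilon_n.\tag{4.5}$$

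*If all $\varepsilon_n$ vanish, then also $|w_{N-1}-x|\le q\,r^{N-1}|y_0-x|$.*

*Proof.* Put

$$E_n:=\big(|z_n-x|^2+pq|z_n-y_n|^2\big)^{1/2},\qquad Q_n:=|z_{n-1}-x|^2+\frac qp|z_{n-1}-y_n|^2.$$

The second hypothesis gives $Q_n\le E_{n-1}^2$ for $n\ge1$.

Replace $b_n$ in the formula for $z_n$ by its projection onto the ball with center $x$ and radius $q|y_n-x|$. This moves $z_n$ by at most $\varepsilon_n/(1+pq)$, and so changes $E_n$ by at most $\varepsilon_n$. Parts (iii) and (i) of Lemma 4.1 therefore give

$$E_0\le\sqrt{qr}\,|y_0-x|+\varepsilon_0,\qquad E_n\le rE_{n-1}+\varepsilon_n.$$

By the Cauchy–Schwarz inequality, $|y_N-x|^2\le(1+p/q)Q_N$. Since $(1+p/q)qr=(1+pq)r^2$, estimate (4.5) follows.

Suppose that all $\varepsilon_n$ vanish. For $n\ge1$, Lemma 4.1(ii) gives

$$|w_n-x|^2\le qr\,E_{n-1}^2\le q^2r^{2n}|y_0-x|^2.$$

For $n=0$ the required bound is the first hypothesis. $\square$

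We return to the values (1.1). As in [1], we allow maximal monotone approximations $T^n$ of $T$ and computational errors $e_n\in H$. Starting from $u_0$, consider

$$(\mathcal D)\qquad\left\{\begin{aligned}&y_n:=S(u_n),\\&b_n:=J_\lambda^{T^n}\big(y_n-\lambda(A-B)(u_n)\big)+e_n,\\&u_{n+1}:=u_n+(z_n-y_n)/\sigma,\quad\text{with }z_n\text{ given by (4.3)}.\end{aligned}\right.$$

Each step uses one evaluation and one resolvent. The points $u_N$ and $w_{N-1}$ are known after $N$ evaluations.

**Theorem 4.3.** *Let the problem belong to $\mathcal C$.*

(i) *If $T^n$ graph-converges to $T$ and $e_n\to0$, then $u_n\to\bar u$ strongly.*

(ii) *If $T^n=T$ and $e_n=0$ for all $n$, then for $N\ge1$,*

$$|w_{N-1}-\bar x|\le q\,r^{N-1}R,\qquad|S(u_N)-\bar x|\le\sqrt{1+pq}\;r^NR.$$

*Proof.* By (C1),

$$|y_{n+1}-z_n|=|S(u_{n+1})-S(u_n)-\sigma(u_{n+1}-u_n)|\le\sigma p|u_{n+1}-u_n|=p|z_n-y_n|.$$

By (C2) and the nonexpansiveness of the resolvent, $|b_n-\bar x|\le q|y_n-\bar x|+\varepsilon_n$, where

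$$\varepsilon_n:=\big|J_\lambda^{T^n}\big(\bar x-\lambda(A-B)(\bar u)\big)-\bar x\big|+|e_n|.$$

By (2.1), $\varepsilon_n\to0$ in case (i) and $\varepsilon_n=0$ in case (ii). It remains to apply Lemma 4.2 and the inequality $\rho|u_n-\bar u|\le|y_n-\bar x|$. $\square$

Letting $\eta\to0$ in Theorem 3.2 and Corollary 3.3, we arrive at the main result.

**Theorem 4.4.** *For every $N\ge1$,*

$$\inf\,\sup\frac{\mathbb E|\hat x-\bar x|}R=q\,r^{N-1},\qquad r^N\le\inf\,\sup\frac{\mathbb E|S(\hat u)-\bar x|}R\le\sqrt{1+pq}\;r^N.$$

*The infima are taken over randomized algorithms making at most $N$ evaluations, and the suprema over problems in $\mathcal C$ with $R>0$. The first infimum is attained by the unperturbed scheme $(\mathcal D)$ with output $w_{N-1}$.*

*Remark 4.1.* The memory in $(\mathcal D)$ cannot be replaced by a choice of step sizes. Consider the relaxed iteration of the map of [1, Lemma 3.1],

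$$u_{n+1}=u_n-t_n\Big[S(u_n)-J^T_{\lambda_n}\big(S(u_n)-\lambda_n(A-B)(u_n)\big)\Big].$$

Give $H$ a complex structure. In Lemma 3.1, replace $S$ and $D$ by $S=\sigma sI$ and $D=(g/q)S$, where $s,g\in\mathbb C$, $|1-s|\le p$ and $|g|\le q$. The problem is again in $\mathcal C$, with $\bar u=0$ and $\lambda(A-B)=\sigma s(1-g)I$.

If $p^2+q^2\ge1$, then $\arcsin p+\arcsin q\ge\pi/2$, so $s(1-g)$ can be chosen purely imaginary. In that case $|u_{n+1}|\ge|u_n|$ for all $t_n\in\mathbb R$ and $\lambda_n>0$.

**4.1. The Case Where Only (H1)–(H3) Are Assumed.** Lemma 4.2 asks only that the residual of the inner equation be reduced by a fixed factor at each step. This will spare us the additional logarithm caused by accurate inner solves.

The inner method is the fast extragradient method of Lee and Kim [11], which builds on the anchoring of Yoon and Ryu [19]. We include the short proof of their estimate, since we need it in Hilbert space.

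**Lemma 4.5** [11]. *Let $\Psi:H\to H$ be monotone and $L$-Lipschitz, with $\Psi(v_*)=0$. Given $v_0$, define*

$$v_{j+1/2}:=\frac{v_0+jv_j}{j+1}-\frac{j\,\Psi(v_j)}{(j+1)L},\qquad v_{j+1}:=\frac{v_0+jv_j}{j+1}-\frac{\Psi(v_{j+1/2})}L.$$

*Then $|\Psi(v_j)|\le2L|v_0-v_*|/j$ for $j\ge1$.*

*Proof.* We may take $L=1$ and $v_0=0$. Put $a_j:=j\Psi(v_j)$ and $h:=(j+1)\Psi(v_{j+1/2})$. Since $(j+1)(v_{j+1}-v_{j+1/2})=a_j-h$, the Lipschitz condition gives

$$|a_{j+1}-h|^2\le|a_j-h|^2.$$

Since $j(v_{j+1}-v_j)=-v_{j+1}-h$ and $(j+1)(v_{j+1}-v_j)=-v_j-h$, monotonicity gives

$$\langle a_{j+1},v_{j+1}+h\rangle\le\langle a_j,v_j+h\rangle.$$

Adding twice the second inequality to the first shows that $|a_j|^2+2\langle a_j,v_j\rangle$ is nonincreasing, and hence nonpositive. As $\langle a_j,v_j-v_*\rangle\ge0$, we get $|a_j|\le2|v_*|$. $\square$

**Theorem 4.6.** *Let $0<\varepsilon\le1/2$. Let $N(\varepsilon)$ be the least number of evaluations with which a randomized algorithm achieves $|S(\hat u)-\bar x|\le\varepsilon R$, with probability at least $1/2$, on every problem in $\mathcal M$. Then*

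$$\frac{\kappa_A\kappa_S-1}2\log\frac1\varepsilon\le N(\varepsilon)\le704\,\kappa_A\kappa_S\log\frac1\varepsilon.$$

*The upper bound is achieved by a deterministic algorithm.*

*Proof.* Corollary 3.3 with $\eta\to0$ gives $r^{N(\varepsilon)}\le\varepsilon$. The lower bound follows, because $\log(1/r)\le2/(\kappa_A\kappa_S-1)$.

For the upper bound we use the Peaceman–Rachford operator; see [12], and [5] for recent sharp rates of such splittings when $S=I$. Put $F:=A-B$, $t:=1/(4(k+\gamma))$ and

$$\widetilde S:=S+tF,\qquad G:=(2J_t^T-I)\circ(S-tF).$$

By (2.1), $G(\bar u)=\widetilde S(\bar u)=:x$. For $s:=S(u)-S(v)$ and $f:=t(F(u)-F(v))$ we have $|f|\le|s|/4$ and $4\langle s,f\rangle\ge|s|^2/\kappa_A$. Hence

$$\tfrac34|s|\le|s+f|\le\tfrac54|s|,\qquad|s-f|^2\le\Big(1-\frac{16}{25\kappa_A}\Big)|s+f|^2.\tag{4.6}$$

Thus $G$ is $\tilde q$-Lipschitz with respect to $\widetilde S$, where $\tilde q^2:=1-16/(25\kappa_A)$.

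Put $\tilde p:=1/2$ and $\tilde r:=(\tilde p+\tilde q)/(1+\tilde p\tilde q)$. Given $u_n$, set $y_n:=\widetilde S(u_n)$ and $b_n:=G(u_n)$, and define $z_n$ by (4.3) with the parameters $\tilde p,\tilde q,\tilde r$. Let $u_{n+1}$ be the result of $\lceil10\kappa_S\rceil$ steps of Lemma 4.5, started at $u_n$ and applied to

$$\Psi(v):=S(v)-S(u_n)-(z_n-y_n).$$

The zero of $\Psi$ lies within $|z_n-y_n|/\rho$ of $u_n$. Consequently

$$|\Psi(u_{n+1})|\le\tfrac15|z_n-y_n|,\qquad|S(u_{n+1})-S(u_n)|\le\tfrac65|z_n-y_n|.$$

It follows that

$$|y_{n+1}-z_n|=\big|\Psi(u_{n+1})+t\big(F(u_{n+1})-F(u_n)\big)\big|\le\big(\tfrac15+\tfrac3{10}\big)|z_n-y_n|=\tilde p\,|z_n-y_n|.$$

So Lemma 4.2 applies with $\varepsilon_n=0$. By (4.1), $1-\tilde r^2\ge(1-\tilde q^2)/3\ge1/(5\kappa_A)$. Together with (4.6), this yields

$$|S(u_n)-\bar x|\le\tfrac53\sqrt{\tfrac32}\;\tilde r^{\,n}R\le4e^{-n/(10\kappa_A)}R.$$

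Since $4\varepsilon^3\le\varepsilon$, it suffices to take

$$n=\lceil30\kappa_A\log(1/\varepsilon)\rceil\le32\kappa_A\log(1/\varepsilon).$$

Each passage from $u_n$ to $u_{n+1}$ costs at most $2\lceil10\kappa_S\rceil\le22\kappa_S$ evaluations, including the one at $u_n$. $\square$

*Remark 4.2.* The constant $704$ has not been optimized. We do not know the exact minimax error on $\mathcal M$.

## 5. COMPLEXITY UNDER THE HYPOTHESES OF SENSITIVITY ANALYSIS

In [1, Lemma 5.2], $B=0$ and the Lipschitz condition on $A$ is imposed in the variable $u$. With constant moduli, and on the whole space, the three main hypotheses there take the following form:

(a) $A$ is $\alpha$-strongly monotone with respect to $S$;

(b) $A$ is $k_0$-Lipschitz;

(c) $S-\rho I$ is monotone.

Put $\kappa:=k_0/(\alpha\rho)$. These conditions give

$$\alpha\rho|u-v|\le\alpha|S(u)-S(v)|\le|A(u)-A(v)|\le k_0|u-v|.\tag{5.1}$$

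Hence (H1)–(H3) hold with $k=k_0/\rho$, $\gamma=0$ and $L=k_0/\alpha$, that is, with $\kappa_A=\kappa_S=\kappa$.

By (5.1), the ratio of the upper and lower Lipschitz constants of $A$ is at most $\kappa$. In Lemma 3.1 this ratio may be as large as $\kappa_A\kappa_S$. One might therefore expect (a)–(c) to lower the complexity from order $\kappa^2$ to order $\kappa$. The following example shows that, for deterministic algorithms, they do not.

Let $\kappa>3$. In this section we put $c:=(\kappa+1)/4$ and $p:=1-1/c$, and we use the spaces $X_n$ and the basis $(\chi_j)$ associated with this $p$. Define on $\ell^2$

$$S_0:=c(I-pV),\qquad Z:=(I-pV^*)^{-1}(V^*-V),\qquad A_0:=S_0+cZ.$$

**Lemma 5.1.** *These operators have the following properties:*

(i) *$\langle S_0v,v\rangle\ge|v|^2$, $\langle A_0v,S_0v\rangle=|S_0v|^2$ and $|A_0v|\le\kappa|v|$ for all $v\in\ell^2$;*

(ii) *$S_0$ and $A_0$ map $X_n$ into $X_{n+1}$;*

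(iii) *there are $\tau\in\,]p,1[$ and $\bar v\in\ell^2$ such that*

$$S_0\bar v=cg_\tau,\qquad A_0\bar v\in X_1,\qquad\log\frac1\tau\le\frac8{(\kappa+1)^2}.$$

*Proof.* The first inequality of (i) follows from $c(1-p)=1$. The equality follows from

$$\langle Zv,(I-pV)v\rangle=\langle(V^*-V)v,v\rangle=0.$$

By (3.1), $Y:=(V-pI)(I-pV)^{-1}$ is an isometry. Since $(I-pV^*)V=V-pI$, we have $Z=Y^*-V$, and so $\|Z\|\le2$. Therefore $\|A_0\|\le c(1+p)+2c=\kappa$.

Statement (ii) follows from Lemma 2.1(i).

For (iii), put

$$\Lambda(t):=(1-pt)(1-p/t)+t-1/t.$$

As $\Lambda(p)<0<\Lambda(1)$, there is a root $\tau\in\,]p,1[$. It satisfies

$$2\log\frac1\tau\le\frac1\tau-\tau=(1-p\tau)(1-p/\tau)\le(1-p)^2=\frac{16}{(\kappa+1)^2}.$$

Let $\bar v_j:=(\tau^{j+1}-p^{j+1})/(\tau-p)$. This expression vanishes for $j=-1$, so it also gives $(V\bar v)_j=\bar v_{j-1}$ at $j=0$. We obtain $(I-pV)\bar v=g_\tau$. Next,

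$$c^{-1}(I-pV^*)A_0=(1+p^2)I-(1+p)V+(1-p)V^*.$$

This operator sends $\bar v$ to the sequence

$$\left(\frac{\Lambda(\tau)\tau^{j+1}-\Lambda(p)p^{j+1}}{\tau-p}\right)_{j\ge0},$$

which is a multiple of $g_p$. Since $(I-pV^*)g_p=(1-p^2)g_p$, we conclude that $A_0\bar v\in X_1$. $\square$

**Theorem 5.2.** *Let $\kappa>3$ and $0<\varepsilon\le1/2$. Let $N$ be the least number of evaluations with which a deterministic algorithm achieves $|S(\hat u)-\bar x|\le\varepsilon R$ on every problem $\mathrm{VI}(T,A,0,S)$ satisfying (a)–(c). Then*

$$\frac{(\kappa+1)^2}8\log\frac1\varepsilon\le N\le704\,\kappa^2\log\frac1\varepsilon.$$

*The lower bound already holds for $T=0$, $S$ linear and $A$ affine.*

*Proof.* The upper bound is Theorem 4.6. For the lower bound we may take $u_0=0$. We may also take $\alpha=\rho=1$, since the general case follows on multiplying $S$ by $\rho$ and $A$ by $\alpha\rho$.

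For a linear isometry $U:\ell^2\to H$, put $T:=0$ and

$$S(u):=u+U(S_0-I)U^*u,\qquad A(u):=u+U(A_0-I)U^*u-UA_0\bar v.$$

By Lemma 5.1(i), conditions (a)–(c) hold. The solution is $U\bar v$, and $R=c|g_\tau|$.

We choose the vectors $\xi_j=U\chi_j$ while the algorithm runs, in the manner of [13]. When it announces its evaluation point $v_n$, for $0\le n<N$, we choose a unit vector $\xi_n$ orthogonal to $v_0,\dots,v_n$ and to $\xi_0,\dots,\xi_{n-1}$. All later $\xi_j$ will also be orthogonal to $v_n$, so that

$$U^*v_n=\sum_{j<n}\langle v_n,\xi_j\rangle\chi_j\in X_n.$$

By Lemma 5.1(ii) and (iii), the answer at $v_n$ is then determined by $\xi_0,\dots,\xi_n$.

After the output $\hat u$ is announced, we complete the orthonormal sequence $(\xi_j)$ with vectors orthogonal to $v_0,\dots,v_{N-1}$ and $\hat u$. The resulting problem is consistent with all the answers given, and $U^*\hat u\in X_N$.

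By Lemma 2.1(i), the coordinates of $S_0U^*\hat u$ with index $j\ge N$ vanish. Hence

$$|S(\hat u)-\bar x|\ge|S_0U^*\hat u-cg_\tau|\ge\tau^Nc|g_\tau|=\tau^NR.$$

Thus $\tau^N\le\varepsilon$, and Lemma 5.1(iii) gives the lower bound. $\square$
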